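# Perfect-Model Guarantees for Randomly Initialized Gaussian Process Control of Robot Manipulators under White Torque Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computed-torque control with a perfect model permits low feedback gains. When the model is learned by Gaussian process regression, the known guarantees are weaker, by terms that depend on the gains or grow with the amount of data. We show that such terms can be avoided by running the regression online, with one random draw from the Gaussian process as its prior mean. We assume exactly measured positions and velocities, known inertia, white torque noise of known intensity, and a model error $f$ in the reproducing kernel Hilbert space of the kernel $k$. For arbitrary positive definite gains and without prior training, the motion then has exactly the law of the perfect-model loop under one disturbance of finite energy. Hence, on the scale of normal quantiles, every event concerning the entire infinite trajectory has a probability within $\|f\|_k$ of its perfect-model value. No deterministic controller has such a guarantee, even for constant model errors. For Sobolev kernels of order $s>n/2$ on $n$ joint angles, the expected cumulative squared compensation error is $O(T^{n/(2s)})$. This is optimal among controllers with such a guarantee, already for constant inertia. For the Euler-discretized manipulator, a horizon-independent guarantee in total variation is possible if $s>n$ and impossible if $s<n$.

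## 1. Introduction

Computed-torque control cancels the dynamics of a manipulator with a model and leaves the remaining disturbances to a PD feedback. If the model is perfect, the gains can be low, and the designer can analyze or simulate the closed loop in advance. Any specification can be checked on that loop, whether it concerns the tracking error, the speed or the distance to an obstacle.

Friction and aerodynamic or elastic loads are rarely known that well. Gaussian process regression (GPR) learns them without a parametric form. Beckers, Umlauft and Hirche (2017) add a Gaussian process (GP) model of the torque error to the computed-torque law. Their controller is stochastic, with the posterior uncertainty entering as white noise. They state that the tracking error is bounded if the damping gain dominates the growth of the model error, and that it vanishes in the limit of infinitely many training points. Their experiment uses the posterior mean. This leaves two questions. How close to the perfect-model behavior can a controller be while its data are still finite? And does randomization help?

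Later work converts regression error bounds into ultimate bounds on the tracking error, whose radius grows as the gains are lowered (Beckers et al., 2019; Lederer et al., 2019). Online updates give asymptotic tracking in the absence of noise (Umlauft and Hirche, 2020; Boffi et al., 2022). With noise, sublinear regret is known, partly for much more general control problems (Kakade et al., 2020; Boffi et al., 2021; Flynn et al., 2026). These regret bounds involve the dimension of the model or the information gain of the kernel. So do the confidence bounds for adaptively collected data (Abbasi-Yadkori et al., 2011), and in general this cannot be avoided (Lattimore, 2023). Each of these results bounds one chosen quantity. None determines the law of the learning loop.

We determine this law for a controller that differs from online GPR in one respect: its prior mean is a sample of the GP. The setting is a manipulator with exactly measured state, known inertia and white torque noise. The results are the following.

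- For a model error in the Hilbert space of the kernel, the entire learning process affects the motion like a single disturbance of finite energy (Theorem 1). Every probabilistic guarantee for the perfect-model motion is inherited. The loss does not depend on the horizon, the gains or the information gain (Corollary 1).
- No deterministic controller achieves this (Theorem 2).
- For Sobolev kernels, the compensation error has the optimal order among controllers that achieve it. This uses a density condition that holds for constant inertia (Theorem 3).
- In the Euler-discretized model, a horizon-independent guarantee has the smoothness threshold $s=n$ (Theorem 4).

The ingredients have a long history. Random prior functions were proposed for exploration by Osband et al. (2018). Averaging a likelihood over a random signal gives the innovations formula of Kailath (1969), and the link between estimation error and information is due to Duncan (1970). Hall et al. (2013) hide a function behind a GP sample to obtain privacy, and our notion of closeness is that of Gaussian differential privacy (Dong et al., 2022). The energy identity we use is a continuous-time form of the one in Zhdanov and Kalnishkan (2013). The lower bounds follow the logic of bias–variance inequalities (Low, 1995). The observation that connects them here is that, in a computed-torque loop, the correction made by the regression is a function of the motion alone. A random prior mean therefore masks the estimation noise exactly.

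Section 2 introduces the regression, the manipulator and the comparison of laws. Section 3 contains the control law, the theorems and their proofs. Section 4 gives examples and discusses the limitations.

## 2. Background

*Notation.* The Euclidean norm is $\|\cdot\|$, the adjoint is marked by $*$, and $\Phi$ is the standard normal distribution function. We write $\mathrm{TV}(P,P')=\sup_A|P(A)-P'(A)|$ and $\mathrm{KL}$ for relative entropy. Integrals without a differential are taken with respect to time.

### 2.1 Gaussian Process Regression

Let $k$ be a continuous covariance function on a separable metric space $\mathcal Z$. We use it for each of the $n$ joints. Let $\mathcal H$ be the resulting reproducing kernel Hilbert space of $\mathbb R^n$-valued functions, with norm $\|\cdot\|_k$. The evaluation $\mathrm{ev}_z\phi=\phi(z)$ satisfies $\mathrm{ev}_z\mathrm{ev}_{z'}^*=k(z,z')I$.

For an orthonormal basis $(\phi_j)$ of $\mathcal H$ and independent standard normal variables $\xi_j$, the function

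$$\hat f_0=\sum_j\xi_j\phi_j \tag{1}$$

is a sample of the zero-mean GP. In general it does not belong to $\mathcal H$. For $b\in\mathcal H$ we put $\xi(b)=\sum_j\xi_j\langle\phi_j,b\rangle$.

Suppose that data $dy$ with noise intensity $\sigma>0$ are recorded along a continuous input path $z(t)$. Define

$$\Psi_t=\sigma^{-1}\mathrm{ev}_{z(t)},\qquad A_t=\int_0^t\Psi^*\Psi,\qquad \Sigma_t=(I+A_t)^{-1}.$$

The operator $A_t$ is of trace class. GPR with prior mean $\hat f_0$ returns

$$\hat f_t=\hat f_0+\sigma^{-1}\Sigma_t\int_0^t\Psi^*\big(dy-\hat f_0(z)\,dt'\big),\qquad k_t(z,z')I=\mathrm{ev}_z\Sigma_t\mathrm{ev}_{z'}^*. \tag{2}$$

These are the usual posterior formulas (Rasmussen and Williams, 2006), with integrals in place of sums. Differentiation gives

$$\dot\Sigma=-\Sigma\Psi^*\Psi\Sigma,\qquad \frac{d}{dt}\log\det(I+A_t)=\operatorname{Tr}(\Psi\Sigma\Psi^*)=\frac{n}{\sigma^2}k_t(z(t),z(t)). \tag{3}$$

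For bounded $k$, let $\gamma(T)$ be the supremum of $\log\det\big(I+\sigma^{-2}\int\mathrm{ev}_z^*\mathrm{ev}_z\,d\mu(z)\big)$ over measures $\mu$ of mass $T$. This is twice the maximal information gain. By concavity of the logarithm, $\gamma(T)/T$ is bounded and nonincreasing.

For revolute joints it is natural to use periodic kernels

$$k(q,q')=\sum_{j\in\mathbb Z^n}\lambda_j\cos\big(j^\top(q-q')\big).$$

The *Sobolev kernel* $k^{(s)}$ of order $s>n/2$, a periodic Matérn kernel, has $\lambda_j=(1+\|j\|^2)^{-s}$. Hadamard's inequality in the Fourier basis gives

$$\gamma(T)\le n\sum_j\log\big(1+2T\lambda_j/\sigma^2\big)=O\big(T^{n/(2s)}\big). \tag{4}$$

For the periodic squared exponential kernel, $\lambda_j=e^{-\ell^2\|j\|^2/2}$, the same sum is $O(\log^{n/2+1}T)$.

### 2.2 Dynamic Model of a Robot Manipulator

We consider a manipulator with $n$ revolute joints and a fixed initial state,

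$$H(q)\,d\dot q+\big(C(q,\dot q)\dot q+g(q)+\delta(t)\big)dt=\tau\,dt+\sigma\,dw. \tag{5}$$

Here $\tau$ is the commanded torque, $\delta$ is the model error, and $w$ is a standard Brownian motion in $\mathbb R^n$.

**Property 1.** The functions $H,C,g$ are smooth and $2\pi$-periodic in each joint angle. The matrix $H$ is symmetric positive definite, $C$ is linear in $\dot q$, and $\dot H-2C$ is skew-symmetric.

For a reference $q_d$ and the error $e=q-q_d$, we apply $\tau=\tau_0+u$. The term $u$ is a compensation, and

$$\tau_0=H(q)\ddot q_d+C(q,\dot q)\dot q_d+g(q)-K_d\dot e-K_pe.$$

The choice $u=\delta$ gives the *perfect-model loop*

$$H\,d\dot e+(C\dot e+K_d\dot e+K_pe)\,dt=\sigma\,dw. \tag{6}$$

Its coefficients are locally Lipschitz. For symmetric positive definite gains, the function $\frac12\dot e^\top H\dot e+\frac12e^\top K_pe$ has the drift $-\dot e^\top K_d\dot e+\frac{\sigma^2}{2}\operatorname{Tr}H^{-1}$, which is bounded above. So (6) has a unique solution for all time. We denote its law by $P^\star$. The proof of Theorem 1 uses no other property of $\tau_0$, so any nominal law with a locally Lipschitz, non-explosive loop may be substituted.

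### 2.3 Closed-Loop Laws and Their Comparison

The *motion* is the path $(q,\dot q)$, and $\mathcal F_t$ is the $\sigma$-algebra it generates up to time $t$. From the motion one computes

$$d\nu=\sigma^{-1}\big[H\,d\dot q+(C\dot q+g-\tau_0)\,dt\big].$$

Under $P^\star$, the process $\nu$ is a Brownian motion. In general,

$$d\nu=\sigma^{-1}(u-\delta)\,dt+dw. \tag{7}$$

For a progressively measurable process $D$, put

$$\mathcal E_t(D)=\exp\Big(\int_0^tD^\top d\nu-\frac12\int_0^t\|D\|^2\Big).$$

**Definition 1 (Controller).** A controller consists of an independent random seed, with law $\Pi$ on a Polish space, and a progressively measurable functional $u$ of the seed and the motion. We require $\int_0^t\|u\|^2<\infty$ almost surely under $P^\star\otimes\Pi$. The controller is *deterministic* if $u$ does not depend on the seed. It is *well posed* for $\delta$ if $\mathcal E_t((u-\delta)/\sigma)$ has mean one under $P^\star\otimes\Pi$ for all $t$.

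This is the usual weak formulation (Karatzas and Shreve, 1991, Sections 3.5 and 5.3). By Girsanov's theorem and localization, a well-posed loop has no finite escape time and has a unique law. The joint law $Q_\delta$ of seed and motion has the density $\mathcal E_t((u-\delta)/\sigma)$ up to time $t$. We denote the law of the motion alone by $P_\delta$. If $\delta(t)=f(z(t))$, we write $Q_f$ and $P_f$.

**Definition 2 (Closeness).** Let $T\le\infty$. A law $P$ is *$\rho$-close* to $P^\star$ up to time $T$ if, for all $A\in\mathcal F_T$,

$$\Phi\big(\Phi^{-1}(P^\star(A))-\rho\big)\le P(A)\le\Phi\big(\Phi^{-1}(P^\star(A))+\rho\big).$$

The two laws are then at least as hard to tell apart as $\mathcal N(0,1)$ and $\mathcal N(\rho,1)$. They have the same null sets in $\mathcal F_T$, and their total variation distance on $\mathcal F_T$ is at most $\rho/\sqrt{2\pi}$.

**Lemma 1.** Suppose that $P$ has the density $\mathcal E_t(D)$ with respect to $P^\star$ on $\mathcal F_t$ for all finite $t\le T$, and that $\int_0^T\|D\|^2\le\rho^2$. Then $P$ is $\rho$-close to $P^\star$ up to time $T$, and its density on $\mathcal F_T$ has second moment at most $e^{\rho^2}$.

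*Proof.* By Novikov's criterion, $\mathcal E(aD)$ is a uniformly integrable martingale up to time $T$ for every real $a$. Take an independent standard normal variable $\zeta$ and put

$$Z=\int_0^TD^\top d\nu+\Big(\rho^2-\int_0^T\|D\|^2\Big)^{1/2}\zeta.$$

Then $\mathrm E^\star[e^{aZ-a^2\rho^2/2}\mid\mathcal F_T]=\mathcal E_T(aD)$. Hence $Z\sim\mathcal N(0,\rho^2)$ and $P(A)=\mathrm E^\star[1_Ae^{Z-\rho^2/2}]$. Among events of a given probability, this expectation is extremal on the upper and lower level sets of $Z$. That gives the two bounds. Jensen's inequality gives the bound on the second moment. ∎

## 3. Randomly Initialized Gaussian Processes for Computed Torque

### 3.1 Conditions

The GP input $z(t)$ is a known continuous function of $(t,q,\dot q)$. Examples are $q$, $(q,\dot q)$ and $(\ddot q_d,\dot q_d,q)$. We assume the following.

- **C1** The reference is twice continuously differentiable, and $K_p,K_d$ are symmetric positive definite.
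- **C2** The signals $q$ and $\dot q$ are measured exactly, and $H,C,g$ and $\sigma$ are known.
- **C3** The model error is a progressively measurable functional of the motion. It satisfies $\|\delta(t)-f(z(t))\|\le\varepsilon$ for some $f\in\mathcal H$ and $\varepsilon\ge0$.

There is no lower bound on the gains, and the state is not confined to a compact set. The controller knows neither $\|f\|_k$ nor $\varepsilon$. The main case is $\varepsilon=0$. A positive $\varepsilon$ admits bounded effects that the kernel cannot represent, including effects with memory. We put

$$\rho_T^2=\|f\|_k^2+\varepsilon^2T/\sigma^2,$$

and $\rho_\infty=\|f\|_k$ if $\varepsilon=0$.

### 3.2 Control Law

The training signal is the difference between the applied torque and the torque of the nominal model,

$$dy=\tau\,dt-H\,d\dot q-(C\dot q+g)\,dt=\delta\,dt-\sigma\,dw.$$

The controller draws $\hat f_0$ once according to (1), runs the regression (2) on this signal, and applies

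$$\tau=\tau_0+\hat f_t(z(t)). \tag{8}$$

For the analysis only, we also define the zero-mean regression on noise-free labels and its residual,

$$\bar f_t=\sigma^{-1}\Sigma_t\int_0^t\Psi^*\delta,\qquad r(t)=\delta(t)-\bar f_t(z(t)).$$

Both are functionals of the motion.

**Theorem 1.** *Let Property 1 and C1–C3 hold. Then the controller (8) is well posed and has the following properties.*

*(a) The law of the motion has the density $\mathcal E_t(-r/\sigma)$ with respect to $P^\star$ on $\mathcal F_t$. Thus, for a Brownian motion $\tilde w$ of the filtration $(\mathcal F_t)$,*

$$H\,d\dot e+(C\dot e+K_d\dot e+K_pe)\,dt=-r\,dt+\sigma\,d\tilde w. \tag{9}$$

*On every path and for every $T$, the residual satisfies $\int_0^T\|r\|^2\le\sigma^2\rho_T^2$.*

*(b) Conditionally on the motion up to time $t$, the model $\hat f_t$ is a GP with mean $\bar f_t$ and covariance $k_tI$.*

*(c) The compensation error satisfies*

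$$\mathrm E\int_0^T\|u-\delta\|^2\le\sigma^2\big(\rho_T^2+\mathrm E\log\det(I+A_T)\big).$$

*Proof.* Choose the unit of torque so that $\sigma=1$. This rescales $f$ and $k$ together and leaves $\|f\|_k$ unchanged.

*Step 1: the correction is a function of the motion.* Write $\hat f_t=\hat f_0-m_t$ with $m_t\in\mathcal H$. By (7), $dy=u\,dt-d\nu$. By (8), $u=\hat f_0(z)-\Psi m$. When we insert both into (2), the sample $\hat f_0$ cancels:

$$(I+A_t)m_t=\int_0^t\Psi^*(d\nu+\Psi m\,dt'). \tag{10}$$

The unique solution of this linear equation is $m_t=\int_0^t\Sigma\Psi^*d\nu$, which does not involve the seed. So $u$ is a causal functional of seed and motion. It is locally square integrable, because $m$ is continuous and $\int_0^t\|\hat f_0(z)\|^2$ has the finite $\Pi$-mean $n\int_0^tk(z,z)$.

*Step 2: the energy of the residual.* From (3) we get $\frac{d}{dt}\bar f_t=\Sigma\Psi^*r$. Let $W_t=\langle f-\bar f_t,(I+A_t)(f-\bar f_t)\rangle$. Then

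$$\dot W=\|\Psi(f-\bar f)\|^2-2r^\top\Psi(f-\bar f)=\|f(z)-\delta\|^2-\|r\|^2.$$

Integration and C3 give

$$W_T+\int_0^T\|r\|^2=\|f\|_k^2+\int_0^T\|f(z)-\delta\|^2\le\rho_T^2. \tag{11}$$

*Step 3: averaging over the seed.* We work under $P^\star\otimes\Pi$. Put

$$v=\Psi m+\delta,\qquad b_t=\int_0^t\Psi^*(d\nu+v\,dt').$$

Neither depends on the seed, and $u-\delta=\hat f_0(z)-v$. Expanding the square gives

$$\log\mathcal E_t(u-\delta)=\xi(b_t)-\frac12\int_0^t\|\hat f_0(z)\|^2-\int_0^tv^\top d\nu-\frac12\int_0^t\|v\|^2. \tag{12}$$

For partial sums of (1) this is immediate. For each motion, the partial sums converge to $\hat f_0(z(\cdot))$ in $L^2(\Pi\otimes dt)$ on $[0,t]$. So the identity passes to the limit in probability.

Now fix the motion. Let $(\psi_i)$ be an orthonormal eigenbasis of $A_t$ with eigenvalues $a_i$. The variables $\xi(\psi_i)$ are independent standard normal, and $\int_0^t\|\hat f_0(z)\|^2=\sum_ia_i\xi(\psi_i)^2$. The Gaussian integral therefore factorizes:

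$$\int\exp\Big(\xi(b_t)-\frac12\sum_ia_i\xi(\psi_i)^2\Big)d\Pi=\det(I+A_t)^{-1/2}\exp\Big(\frac12\langle p_t,(I+A_t)p_t\rangle\Big), \tag{13}$$

where $p_t=\Sigma_tb_t$. The finite products are bounded in $L^2(\Pi)$, which justifies the limit. After normalization, the integrand defines a law of the seed under which $\hat f_0$ is a GP with mean $p_t$ and covariance $k_tI$.

By (10) and the definition of $\bar f$, we have $p=m+\bar f$. Hence

$$v=\Psi p+r,\qquad dp=\Sigma\Psi^*(d\nu+r\,dt).$$

Itô's formula yields

$$d\,\tfrac12\langle p,(I+A)p\rangle=(\Psi p)^\top(d\nu+r\,dt)+\tfrac12\|\Psi p\|^2dt+\tfrac12\operatorname{Tr}(\Psi\Sigma\Psi^*)\,dt.$$

By (3), the trace term cancels the determinant in (13). We add the last two terms of (12) and obtain

$$
\begin{aligned}
\log\int\mathcal E_t(u-\delta)\,d\Pi
&=\int_0^t(\Psi p-v)^\top d\nu+\int_0^t\Big(\tfrac12\|\Psi p\|^2+r^\top\Psi p-\tfrac12\|v\|^2\Big)\\
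&=-\int_0^tr^\top d\nu-\frac12\int_0^t\|r\|^2 .
\end{aligned}
$$

*Step 4: conclusion.* The average of $\mathcal E_t(u-\delta)$ over the seed is thus $\mathcal E_t(-r)$. By (11) and Novikov's criterion, this has mean one under $P^\star$. Tonelli's theorem shows that the controller is well posed and that the motion has the density $\mathcal E_t(-r)$. Girsanov's theorem gives (9), which proves (a).

By Bayes' formula, the conditional law of the seed given $\mathcal F_t$ is the normalized law from Step 3. Since $\hat f_t=\hat f_0-m_t$ and $p_t-m_t=\bar f_t$, this proves (b).

Part (b) gives $\mathrm E[\|u(t)-\delta(t)\|^2\mid\mathcal F_t]=\|r(t)\|^2+n\,k_t(z(t),z(t))$. Integrating and using (3) and (11) proves (c). ∎

**Remark 1.** The actual torque error $u-\delta$ consists of the bias $-r$ and an estimation noise. The noise typically has infinite energy, as (3) shows. It is absent from (9) because, together with the physical noise, it forms another Brownian motion of the same intensity. All probabilities refer to the seed and the physical noise jointly.

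The theorem transfers guarantees from the perfect model to the learning controller.

**Corollary 1 (Inheritance).** *Under the conditions of Theorem 1, $P_\delta$ is $\rho_T$-close to $P^\star$ up to every time $T$. Moreover:*

*(i) If $\varepsilon=0$, then $P_f$ is $\|f\|_k$-close to $P^\star$ over the infinite horizon. In particular, the two motions have the same almost sure properties.*

*(ii) If $\varepsilon=0$, then every functional $J$ of the motion with finite variance under $P^\star$ satisfies*

$$|\mathrm E_fJ-\mathrm E^\star J|\le\big(e^{\|f\|_k^2}-1\big)^{1/2}\,\mathrm{var}^\star(J)^{1/2}.$$

*(iii) Let $\mathcal Z$ be compact, let $\mathcal H$ be dense in the continuous functions, and let $\delta$ be any continuous function of $z$. Then the laws are $o(\sqrt T)$-close up to time $T$. For $c>0$, events in $\mathcal F_T$ with perfect-model probability at most $e^{-cT}$ therefore have probability at most $e^{-cT+o(T)}$.*

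*Proof.* Closeness follows from Theorem 1(a) and Lemma 1. For (ii), write the difference as the covariance under $P^\star$ of $J$ and the density, and apply the Cauchy–Schwarz inequality. For (iii), C3 holds for every $\varepsilon>0$ with a suitable $f$, and the controller does not depend on this choice. The last claim follows from $\Phi^{-1}(e^{-cT})\sim-\sqrt{2cT}$. ∎

For example, let $\varepsilon=0$ and $\|f\|_k\le1/2$. Suppose that the perfect-model loop violates a specification with probability $10^{-6}$ during its service life. Then the learning loop, started without data, violates it with probability at most $1.1\cdot10^{-5}$.

If a cumulative cost of the motion has variance $O(T)$ under $P^\star$, then (ii) bounds its expected excess by $O(\sqrt T)$. This holds for every kernel and every input dimension.

**Remark 2.** Multiplying $k$ by $\lambda$ divides $\|f\|_k$ by $\sqrt\lambda$. For $\varepsilon=0$, the infinite-horizon laws can therefore be made arbitrarily close. The price is a larger torque: for bounded $k$, the bound in Theorem 1(c) becomes $\sigma^2(\|f\|_k^2/\lambda+\gamma(\lambda T))$.

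The model also has pointwise confidence intervals without an information gain term, although its data come from the closed loop.

**Corollary 2 (Model error).** *Under the conditions of Theorem 1, fix a time $t$, a joint $i$ and $\alpha\in(0,1)$. Let $z$ be any point chosen from the motion up to time $t$. With conditional probability at least $1-\alpha$,*

$$|\hat f_{t,i}(z)-f_i(z)|\le\big(\rho_t+\Phi^{-1}(1-\alpha/2)\big)\sqrt{k_t(z,z)}.$$

*Proof.* The Cauchy–Schwarz inequality gives $|\bar f_{t,i}(z)-f_i(z)|^2\le W_t\,k_t(z,z)$, and $W_t\le\rho_t^2$ by (11). Now apply Theorem 1(b). ∎

Within the continuous-time model, the nominal dynamics can be dispensed with.

**Corollary 3 (Unknown inertia).** *Let Property 1 and C1 hold with $\delta=0$. Let the state be measured exactly and $\sigma$ be known, while $H,C,g$ are unknown. There is a single controller with the following property. For every such manipulator, there is a finite $\rho$ for which the motion is $\rho$-close, over the infinite horizon, to that of the perfect computed-torque loop*

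$$d\dot e=-(K_d\dot e+K_pe)\,dt+\sigma H(q)^{-1}dw.$$

*Proof.* Regard $f=C\dot q+g$ as the model error and take $\tau_0=H(q)(\ddot q_d-K_d\dot e-K_pe)$. The displayed loop has Lipschitz coefficients. The space of the kernel $(1+\dot q^\top\dot q')^2k^{(s)}(q,q')$ contains all polynomials of degree at most two in $\dot q$ with smooth periodic coefficients. So it contains $f$, and Corollary 1(i) applies with $\rho=\|f\|_k$.

The controller uses $H$ only through the values $H(q(t))$. For $t>0$, the quadratic variation of $\dot q$ has the left derivative $\sigma^2H(q(t))^{-2}$, which determines this positive definite matrix. Quadratic variations and stochastic integrals have pathwise versions that do not depend on the underlying law (Karandikar, 1995). Hence the same functional serves for all manipulators. ∎

### 3.3 Necessity of Randomization

Beckers et al. (2017) pass from their stochastic law to its mean. For the present guarantee this step is impossible, and no other deterministic law can take the place of the mean.

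**Theorem 2.** *Let Property 1 and C1 hold. Let $\mathcal S$ be a set of continuous model errors such that $\int_0^\infty\|f(z)-f'(z)\|^2=\infty$ holds $P^\star$-almost surely for all distinct $f,f'\in\mathcal S$. The constant functions form such a set. Every deterministic controller that is well posed on $\mathcal S$ satisfies*

$$\sum_{f\in\mathcal S}\big(1-\mathrm{TV}(P_f,P^\star)\big)\le1 .$$

*In particular, $P_f$ and $P^\star$ are mutually singular for all but countably many $f\in\mathcal S$.*

*Proof.* For $f\in\mathcal S$, put

$$D=(u-f(z))/\sigma,\qquad M_t=\int_0^tD^\top d\nu,\qquad V_t=\int_0^t\|D\|^2.$$

These are functionals of the motion, since there is no seed. Let $S_f=\{V_\infty<\infty\}$.

Under $P^\star$, $M$ is a continuous local martingale with quadratic variation $V$. Under $P_f$, the same is true of $M-V$. Outside $S_f$, the strong law for local martingales therefore gives $M_t/V_t\to0$ under $P^\star$ and $M_t/V_t\to1$ under $P_f$.

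Consider the event $S_f\cup\{M_t/V_t\to1\}$, with the limit taken along the integers. It has probability one under $P_f$ and probability $P^\star(S_f)$ under $P^\star$. Hence $1-\mathrm{TV}(P_f,P^\star)\le P^\star(S_f)$. On $S_f\cap S_{f'}$, the difference $f(z)-f'(z)$ has finite energy. So the sets $S_f$ are pairwise disjoint up to $P^\star$-null sets, and their probabilities sum to at most one. ∎

**Remark 3.** The theorem does not say that the posterior mean tracks badly. It says that a deterministic controller cannot inherit all guarantees at once.

### 3.4 The Cost of Training

Take $z=q$, the kernel $k^{(s)}$ and $\varepsilon=0$. By Theorem 1(c) and (4), the expected cumulative squared compensation error is $O(T^{n/(2s)})$. Shrinking the kernel with the horizon, as in Remark 2, would reduce it to $O(T^{n/(2s+n)})$, but the closeness bound would then diverge. The next theorem shows that every controller faces this conflict. It uses one further condition.

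- **C4** Under $P^\star$, the conditional law of $q(t+1)$ modulo $2\pi$, given $\mathcal F_t$, has a density with respect to the uniform distribution that is bounded by a constant $B$.

C4 holds if $H$ is constant and $C=0$. The loop is then linear and controllable, so this conditional law is a wrapped Gaussian with a fixed nonsingular covariance.

**Theorem 3.** *Let Property 1, C1 and C4 hold, let $k=k^{(s)}$ with $s>n/2$, and let $R>0$ and $\beta\in(0,1)$. There is a $c>0$ such that the following holds for all large $T$. If a controller is well posed and satisfies $\mathrm{TV}(P_f,P^\star)\le1-\beta$ for all $\|f\|_k\le R$, then*

$$\sup_{\|f\|_k\le R}\mathrm E_f\int_0^T\|u-f(q)\|^2\ge c\,T^{n/(2s)}.$$

*Proof.* Let $\sigma=1$ and call the supremum $\mathcal C$. We may assume that it is finite. All time integrals run over $[0,T]$.

*Step 1: a random model error.* Put $\Lambda=1152/\beta$, $N=\lfloor c_1T^{1/(2s)}\rfloor$ and $M=N^n$. Let $j$ be the difference of two independent uniform points of $\{1,\dots,N\}^n$. Let $\varphi$ be independent and uniform on $\{0,2\pi/3,4\pi/3\}$. Let $f$ have the first component

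$$f_1(q)=\sqrt{\Lambda/T}\,\cos(j^\top q+\varphi)$$

and all other components zero. Then $\int\|f\|^2\le\Lambda$. For small $c_1$ and large $T$, also $\|f\|_k\le\sqrt{\Lambda/T}(1+nN^2)^{s/2}\le R$.

We denote the average over $(j,\varphi)$ by $\operatorname{avg}$. The function $F(x)=\operatorname{avg}\cos(j^\top x)$ is the squared modulus of a characteristic function. So $0\le F\le1$. It has mean $1/M$ on the torus and is $nN$-Lipschitz. Moreover,

$$\operatorname{avg}f_1(q)f_1(q')=\frac{\Lambda}{2T}F(q-q'). \tag{14}$$

*Step 2: typical perfect-model motions.* Let $G_f$ be the event that

$$\sup_x\int F(x-q(t))\,dt\le\frac{7BT}{M},\qquad\int\|f\|^2\ge\frac\Lambda3,\qquad\Big|\int f^\top d\nu\Big|\le\frac\Lambda{12}. \tag{15}$$

We claim that $\operatorname{avg}P^\star(G_f)\ge1-\beta/8-o(1)$.

For the first inequality, fix $x$ and put $X_l=\int_l^{l+1}F(x-q(t))\,dt\in[0,1]$. For $l\ge1$, C4 gives $\mathrm E^\star[e^{X_l}\mid\mathcal F_{l-1}]\le1+2B/M$. Hence the sum of the $X_l$ over $1\le l\le T$ of one parity exceeds $3BT/M$ with probability at most $e^{-BT/M}$. Since $s>n/2$, the ratio $T/M$ grows like a power of $T$. A union bound over a $T^{-2}$-net of the torus, together with the Lipschitz bound, proves the first inequality with probability $1-o(1)$.

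For the second inequality, write

$$\int\|f\|^2=\frac\Lambda2+\frac{\Lambda}{2T}\int\cos(2j^\top q+2\varphi).$$

The averaged mean square of the last integral is $\frac12\mathrm E^\star\iint F(2q(t)-2q(t'))$. By C4, this is at most $T+BT^2/M=o(T^2)$.

The third inequality fails with probability at most $144/\Lambda=\beta/8$, by Chebyshev's inequality. This proves the claim.

*Step 3: the compensation must correlate with $f$.* The total variation assumption now gives $\operatorname{avg}Q_f(G_f)\ge7\beta/8-o(1)$. Consider also the bounds

$$\Big|\int f^\top dw\Big|\le\frac\Lambda{12},\qquad\int\|u\|^2\le U:=\frac{8(\mathcal C+\Lambda)}{\beta}. \tag{16}$$

Under $Q_f$ they fail with probability at most $\beta/8$ and $\beta/4$, by Chebyshev's and Markov's inequalities. So (15) and (16) hold together with averaged probability at least $\beta/4$ for large $T$. On that event, (7) gives

$$\int f^\top u=\int f^\top d\nu+\int\|f\|^2-\int f^\top dw\ge\frac\Lambda6 .$$

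*Step 4: the controller cannot identify $f$.* Let $Q_0$ be the joint law for zero model error. On the same event, its density up to time $T$ satisfies

$$\frac{dQ_0}{dQ_f}=\exp\Big(\int f^\top dw-\frac12\int\|f\|^2\Big)\ge e^{-\Lambda}.$$

So, with averaged $Q_0$-probability at least $e^{-\Lambda}\beta/4$, we have the first bound in (15), $\int\|u\|^2\le U$ and $\int f^\top u\ge\Lambda/6$.

The law $Q_0$ does not depend on $f$. Fix a seed and a motion that satisfy the first two of these three bounds. From (14), $F\ge0$ and $2u_1(t)u_1(t')\le u_1(t)^2+u_1(t')^2$, we get

$$\operatorname{avg}\Big(\int f^\top u\Big)^2=\frac{\Lambda}{2T}\iint F(q(t)-q(t'))\,u_1(t)u_1(t')\le\frac{7\Lambda BU}{2M}.$$

Chebyshev's inequality in $(j,\varphi)$ now yields

$$\frac{\beta}{4}e^{-\Lambda}\le\frac{126\,BU}{\Lambda M}. \tag{17}$$

Thus $U$ is at least a constant multiple of $M$, and so is $\mathcal C$ for large $T$. Since $M$ has the order $T^{n/(2s)}$, the theorem follows. ∎

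### 3.5 Sampled Data

We finally replace (5) by its Euler discretization with step $h>0$,

$$q_{l+1}=q_l+h\dot q_l,\qquad H(q_l)(\dot q_{l+1}-\dot q_l)=h\big(\tau_l-C\dot q_l-g-f(z_l)\big)+\sigma\sqrt h\,w_l, \tag{18}$$

where the $w_l\sim\mathcal N(0,I)$ are independent. In this subsection $P^\star$ and $P_f$ refer to (18), and $\mathcal F_l$ is generated by the states up to step $l$.

Each step provides the label $y_l=f(z_l)-\sigma w_l/\sqrt h$. The sampled version of (8) applies $u_l=\hat f_l(z_l)$. Here $\hat f_l$ is ordinary GPR on the earlier labels, with noise variance $\sigma^2/h$ and the random prior mean $\hat f_0$. The masking is no longer exact, and a smoothness threshold appears.

**Theorem 4.** *Let Property 1, C1 and C2 hold, and consider (18) over the infinite horizon.*

*(a) Let $k$ be bounded, $f\in\mathcal H$ and $\kappa=h\sup_zk(z,z)/\sigma^2$. The sampled controller satisfies*

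$$\mathrm{KL}(P_f\,\|\,P^\star)\le\frac{1+\kappa}{2}\|f\|_k^2+\frac{(1+\kappa)^2h}{4n}\int_0^\infty\Big(\frac{\gamma(T)}{T}\Big)^2dT.$$

*The integral is finite for the periodic squared exponential kernel and for $k^{(s)}$ with $s>n$. In these cases all almost sure properties of the perfect-model motion are inherited, and $\sup_{\|f\|_k\le R}\mathrm{TV}(P_f,P^\star)<1$ for every $R$.*

*(b) Let $z=q$ and $k=k^{(s)}$ with $n/2<s<n$. Then every controller, randomized or not, has $\sup_{\|f\|_k\le R}\mathrm{TV}(P_f,P^\star)=1$ for every $R>0$.*

*Proof.* Choose the unit of torque so that $\sigma^2=h$. The analogue of $d\nu$ is

$$\eta_l=u_l-f(z_l)+w_l .$$

The variables $\eta_0,\dots,\eta_{l-1}$ and the motion up to step $l$ determine each other. Under $P^\star$ the $\eta_l$ are independent standard normal vectors.

(a) Put $\Psi_l=\mathrm{ev}_{z_l}$ and $\Sigma_l=(I+\sum_{i<l}\Psi_i^*\Psi_i)^{-1}$. Then $\Psi_l\Sigma_l\Psi_l^*=\iota_lI$ with $0\le\iota_l\le\kappa$. As in (10), $\hat f_l=\hat f_0-m_l$, where

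$$m_l=\Sigma_l\sum_{i<l}\Psi_i^*(\eta_i+\Psi_im_i)$$

depends only on the motion. Furthermore,

$$\eta_l+\Psi_l(m_l+f)=\hat f_0(z_l)+w_l .$$

For fixed $f$, observing the motion thus amounts to observing noisy values of $\hat f_0$ at points determined by the earlier observations. By successive Gaussian conditioning, $\hat f_0$ given $\mathcal F_l$ is Gaussian with mean $m_l+(I-\Sigma_l)f$ and covariance $\Sigma_l$. Therefore

$$\eta_l\mid\mathcal F_l\sim\mathcal N\big(-\Psi_l\Sigma_lf,\ (1+\iota_l)I\big).$$

The chain rule for relative entropy and $\iota-\log(1+\iota)\le\iota^2/2$ give

$$\mathrm{KL}(P_f\,\|\,P^\star)\le\mathrm E_f\sum_l\Big(\frac12\|\Psi_l\Sigma_lf\|^2+\frac n4\iota_l^2\Big).$$

The Woodbury identity reads $\Sigma_l-\Sigma_{l+1}=\Sigma_l\Psi_l^*\Psi_l\Sigma_l/(1+\iota_l)$. Summing it gives $\sum_l\|\Psi_l\Sigma_lf\|^2\le(1+\kappa)\|f\|_k^2$.

For the second sum, take any $N$ indices. Deleting all other data can only increase the posterior variances at these indices. The determinant of the remaining data is the product of the factors $(1+\text{variance})^n$. Hence $n\sum\log(1+\iota_l)\le\gamma(Nh)$, where the sum runs over the chosen indices. Since $\iota_l\le(1+\kappa)\log(1+\iota_l)$, the $N$-th largest $\iota_l$ in any finite horizon is at most $(1+\kappa)\gamma(Nh)/(nN)$. As $\gamma(T)/T$ is nonincreasing,

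$$\sum_l\iota_l^2\le\frac{(1+\kappa)^2h}{n^2}\int_0^\infty\Big(\frac{\gamma(T)}T\Big)^2dT.$$

This proves the bound, and (4) gives its finiteness. Finite relative entropy implies absolute continuity, and the Bretagnolle–Huber inequality gives $\mathrm{TV}\le1-\frac12e^{-\mathrm{KL}}$.

(b) Suppose that the supremum is at most $1-\beta$ for some $\beta\in(0,1)$. We follow the proof of Theorem 3, with sums over $T$ steps in place of integrals.

Under $P^\star$, the position $q_{l+2}$ given $\mathcal F_l$ is Gaussian with covariance $\sigma^2h^3H(q_l)^{-2}$. This covariance is uniformly positive definite, so the wrapped density is bounded. Thus C4 holds with a lag of two steps, for every manipulator. Step 2 applies with $X_l=F(x-q_l)$, conditioned on $\mathcal F_{l-2}$. The likelihood ratio in Step 4 has the same form in discrete time.

It remains to replace the second bound in (16). Choose $K$ with $4n/K^2+e^{-K}\le\beta/4$. Add to $G_f$ the requirement

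$$\sum_l(\|\eta_l\|^2-n)\le K\sqrt T,$$

which fails under $P^\star$ with probability at most $2n/K^2$. With $\Delta_l=u_l-f(q_l)$, we have under $Q_f$

$$\sum_l(\|\eta_l\|^2-n)=\sum_l\|\Delta_l\|^2+2\sum_l\Delta_l^\top w_l+\sum_l(\|w_l\|^2-n).$$

The last sum is at least $-K\sqrt T$, except with probability $2n/K^2$. The variable $\exp(-\frac12\sum\Delta_l^\top w_l-\frac18\sum\|\Delta_l\|^2)$ has mean one. So, except with probability $e^{-K}$,

$$2\sum_l\Delta_l^\top w_l\ge-\frac12\sum_l\|\Delta_l\|^2-4K.$$

Together these bounds give $\sum_l\|\Delta_l\|^2\le4K\sqrt T+8K$. Hence $\sum_l\|u_l\|^2\le U$ with $U=8K\sqrt T+16K+2\Lambda$, at the same probability cost $\beta/4$ as before. Inequality (17) now forces $T^{n/(2s)}=O(\sqrt T)$, which is false for $s<n$. ∎

## 4. Examples and Discussion

### 4.1 Constant Offset

Let $n=1$, let $f$ be constant, and take $k\equiv\lambda$, so that $\|f\|_k=|f|/\sqrt\lambda$. Then

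$$\hat f_t=\frac{\sigma^2\hat f_0+\lambda y(t)}{\sigma^2+\lambda t},\qquad r(t)=\frac{\sigma^2f}{\sigma^2+\lambda t},\qquad\int_0^\infty r^2=\sigma^2\|f\|_k^2.$$

The torque error has the order $t^{-1/2}$, but only the part of order $t^{-1}$ appears in the law of the motion. Since $r$ is deterministic, the log-likelihood ratio is Gaussian, and its level sets attain the bounds of Corollary 1(i). The constant $\|f\|_k$ therefore cannot be improved for this controller.

For $f=0$, the example reduces to a classical fact: $w(t)-\int_0^tw(t')/t'\,dt'$ is again a Brownian motion (Jeulin and Yor, 1990).

### 4.2 Wing with an Unknown Aerodynamic Load

Beckers et al. (2017) simulate a single joint of constant inertia that carries a wing. Add torque noise to this system, and let the aerodynamic torque be any Lipschitz periodic function of the angle. It belongs to the space of $k^{(1)}$.

The perfect-model loop is a linear oscillator with stationary error variance $\sigma^2/(2K_pK_d)$. By Corollary 1, for all positive gains the learning loop satisfies

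$$\frac1T\int_0^Te^2\to\frac{\sigma^2}{2K_pK_d}\quad\text{almost surely},\qquad \mathrm E\int_0^Te^2=\frac{\sigma^2T}{2K_pK_d}+O(\sqrt T).$$

Its expected cumulative squared compensation error is $O(\sqrt T)$, which is optimal in the sense of Theorem 3.

### 4.3 Discussion

The inherited guarantees concern the motion. The torque differs from the perfect-model torque, by the amount in Theorem 1(c), and saturation is not modeled.

The online update is itself a feedback, with the rate $k_t(z,z)/\sigma^2$. This rate can be large at first. For bounded kernels, (3) bounds its time average by $\gamma(T)/(nT)$, which tends to zero for the periodic kernels of Section 2.1.

Exact state measurements and white Gaussian noise of known intensity are essential to the proofs. Corollary 3 relies on this idealization most heavily, since it reads the inertia from a quadratic variation. Sensor noise, unknown inertia under sampling, and the borderline $s=n$ of Theorem 4 are not treated here.

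## 5. Conclusions

For a manipulator with exactly measured state, known inertia and white torque noise, a random prior mean makes the online GP control loop exactly solvable. If the model error lies in the space of the kernel, the motion has the law of the perfect-model loop with one disturbance of finite energy. It inherits every probabilistic guarantee of that loop, from the first instant and at any positive gains, up to a shift of $\|f\|_k$ in the normal quantile. Randomization is necessary for this. For Sobolev kernels, its cost in compensation error has the optimal order under C4, and in the Euler-discretized model a horizon-independent guarantee has the threshold $s=n$.
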